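\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{ex}[thm]{Example}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{{\bf R}}
\newcommand{\C}{{\bf C}}
\newcommand{\Z}{{\bf Z}}
\newcommand{\T}{{\cal T}}
\newcommand{\vol}{{\rm vol}}
\newcommand{\image}{{\rm image}}

\begin{document}

\title{Short Proofs in the Tropical Geometry of Statistical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pachter and Sturmfels showed that an observation in a graphical model with
$d$ parameters and $E$ edges has $O(E^{d(d-1)/(d+1)})$ explanations. They
deduced this from Andrews' theorem on lattice polytopes. We give a direct
proof in half a page, with an explicit constant, by attaching to each
explanation an integer parameter vector that selects it. The same vectors
yield Andrews' theorem itself, without induction. We also treat their
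theorem on tropical morphisms. Its last clause is false as printed, and we
give a short proof of a corrected version.
\end{abstract}

\section{Newton Polytopes, Integer Normals, and Positivity}

This note revisits the two theorems in the article of Pachter and Sturmfels
\cite{PS}. It makes three points:

\textbf{(a) Each explanation is selected by its own integer parameter vector.}

\textbf{(b) These vectors are short on average, so there are few of them.}

\textbf{(c) Tropical positivity is detected in thin complex sectors.}

Consider a directed graphical model with $E$ edges, whose transition
probabilities are linear forms in parameters $s_1,\ldots,s_d$. The
probability of an observation $\sigma$ is a polynomial $f_\sigma(s)$ of
degree at most $E$. Its \emph{Newton polytope} $NP(f_\sigma)$ is the convex
hull of its exponent vectors, so it is a lattice polytope in $[0,E]^d$.
Its \emph{tropicalization} is the function
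$$ g_\sigma(u) \;=\; \min\{\,u\cdot a \,:\, a\in NP(f_\sigma)\,\} $$
of the logarithmic parameters $u_i=-\log s_i$. As in \cite{PS}, the
vertices of $NP(f_\sigma)$ are called the \emph{explanations} of $\sigma$.
Two questions arise:
\begin{enumerate}
\item[1.] How many explanations can one observation have?
\item[2.] What is the image of the piecewise-linear map $g=(g_\sigma)$?
\end{enumerate}

Problem 1 is answered by \cite[Theorem 7]{PS}. We regard this as the main
theorem, since the efficiency of parametric inference rests on it. Its
proof in \cite{PS} is an appeal to Andrews' bound \cite{A63} on the number
of vertices of a lattice polytope of given volume. That bound has several
proofs, among them one by cap coverings \cite{BL} and one by polytopal
approximation \cite{RSW}. B\'ar\'any's survey \cite{Ba} judges none of the
known proofs to be simple.

The work closest to ours is the proof of Konyagin and Sevast'yanov
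\cite{KS}, recently retold by Dillon \cite{Di}. It uses an idea that goes
back to Jarn\'{\i}k \cite{Ja} and Andrews \cite{A61}: most of a large set of
integer normals must be long, and long normals use up boundary area.
This idea counts facets. To count vertices, the proof in \cite{Di,KS}
applies the volume bound to each facet by induction on the dimension, and
combines the results using H\"older's inequality and a reverse
isoperimetric inequality. In Section 2 we apply the old idea to the
vertices directly, and all three of these steps disappear. Section 3
recovers the volume bound.

Problem 2 is the subject of \cite[Theorem 2]{PS}. That theorem cannot be
proved as printed, because its last clause has counterexamples. In
Section 4 we prove all of its other clauses, and we prove the last one
under a corrected hypothesis.

\section{Explanations in Graphical Models and their Number}

The following is \cite[Theorem 7]{PS}, with the constant made explicit.

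\begin{thm} \label{main}
Let $E\geq 1$. A lattice polytope $P\subseteq[0,E]^d$ has at most
$$ \bigl(3^d+2d\cdot d!\bigr)\cdot E^{\,d(d-1)/(d+1)} $$
vertices. In particular, this bounds the number of vertices of
$NP(f_\sigma)$ for every observation $\sigma$ in a graphical model with
$d$ parameters and $E$ edges.
\end{thm}

\begin{proof}
A polytope of dimension $k$ projects injectively onto some $k$ of the
coordinates, and the bound increases with $d$. Points and segments satisfy
the bound. So we may assume that $\dim P=d\geq 2$.

Triangulate each facet of $P$ without adding vertices. For each resulting
simplex $\Delta$, with vertices $v_1,\ldots,v_d$, define a vector
$\nu_\Delta\in\Z^d$ by
$$ \nu_\Delta\cdot x \;=\; \pm\det(v_2-v_1,\,\ldots,\,v_d-v_1,\,x). $$
It is normal to $\Delta$, and we choose the sign so that it points into
$P$. For each vertex $v$ of $P$ put
$$ u_v \;=\; \sum_{\Delta\ni v}\nu_\Delta \;\in\;\Z^d . $$

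\emph{The vectors $u_v$ are distinct.} Each summand, viewed as a linear
function on $P$, is minimized exactly on a facet through $v$. Every facet
through $v$ occurs, and these facets have only $v$ in common. Hence $v$ is
the unique minimizer of $u_v$ on $P$.

\emph{They are short on average.} Up to sign, the $i$th coordinate of
$\nu_\Delta$ is $(d-1)!$ times the volume of the projection of $\Delta$
along the $i$th axis. These projections lie in $[0,E]^{d-1}$, and by
convexity they cover almost every point at most twice. Since there are $d$
axes and each $\Delta$ has $d$ vertices,
$$ \sum_v\|u_v\|_1 \;\leq\; d\sum_\Delta\|\nu_\Delta\|_1
   \;\leq\; 2d\cdot d!\cdot E^{d-1}. $$

Let $R\geq 1$. At most $(3R)^d$ of the $u_v$ have norm $\leq R$, because
they are distinct integer vectors. At most $2d\cdot d!\cdot E^{d-1}/R$ have
norm $>R$. Now take $R=E^{(d-1)/(d+1)}$, so that
$R^d=E^{d-1}/R=E^{d(d-1)/(d+1)}$.
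\end{proof}

Up to a scalar, $u_v$ is the \emph{area-weighted vertex normal} of discrete
differential geometry, that is, the gradient of the enclosed volume with
respect to $v$. The vector is thus a familiar one, but I have not found it
used to count vertices of lattice polytopes.

\begin{ex} \rm
In the plane, $u_v$ is the chord joining the two neighbors of $v$, turned
through a right angle. The Newton polygon of $1+s_1^2+s_1s_2^2+s_2$ gives
$$ \begin{matrix}
v & = & (0,0) & (2,0) & (1,2) & (0,1) \\
u_v & = & (1,2) & (-2,1) & (-1,-2) & (2,-1).
\end{matrix} $$
At the logarithmic parameters $(2,-1)$, for instance, the four monomials
have weights $0,4,0,-1$, and the last one is selected. \qed
\end{ex}

The bounds of \cite[Corollary 8]{PS} follow as well. The homogeneous hidden
Markov model of length $n$ has one $k\times k$ transition matrix and one
$k\times l$ output matrix, whose entries are the parameters.

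\begin{cor}
An observation in this model has $O(n^{D(D-1)/(D+1)})$ explanations, where
$D=k(k+l)-l-1$. For binary random variables the bound is $O(n^{10/3})$.
\end{cor}

\begin{proof}
In each monomial of $f_\sigma$ the transition exponents add up to $n-1$,
and the exponents in column $j$ of the output matrix add up to the number
of letters $j$ in $\sigma$. These $l+1$ equations are independent. So
$NP(f_\sigma)$ projects injectively onto a lattice polytope in $[0,n]^D$,
and Theorem \ref{main} applies.
\end{proof}

\section{The Volume Bound for a General Lattice Polytope}

Theorem \ref{main} is all that Problem 1 requires. For comparison with
\cite{Di,KS}, we show that the same vectors prove the full result quoted in
\cite{PS}. One only has to measure them by a length function adapted to $P$.

\begin{prop} {\rm (Andrews \cite{A63})}
A lattice polytope $P\subset\R^d$ of volume $V>0$ has
$O(V^{(d-1)/(d+1)})$ vertices, with a constant depending only on $d$.
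\end{prop}

\begin{proof}
Assume $d\geq2$. Let $S\subseteq P$ be a simplex of largest volume, let $c$
be its centroid, and put
$$ h(u)=\max_{x\in P}\,u\cdot(c-x), \qquad Q=\{\,u : h(u)\leq 1\,\}. $$
By maximality, points of $P$ have all barycentric coordinates $\leq1$ with
respect to $S$. This says that $P-c\subseteq d(c-S)$, so $V\leq d^d\,\vol(S)$.
The convex body $Q$ lies in the polar of $c-S$. That polar has volume a
constant times $1/\vol(S)$, since all simplices with centroid $0$ are
linearly equivalent. Hence $\vol(Q)=O(1/V)$.

Next, $h(\nu_\Delta)$ is $d!$ times the volume of the pyramid over $\Delta$
with apex $c$. Therefore
$$ \sum_v\,\sum_{\Delta\ni v}h(\nu_\Delta)\;=\;d\cdot d!\cdot V , $$
and the inner sum exceeds a given $R>0$ for only $O(V/R)$ vertices. For any
other vertex $v$, the body $RQ$ contains $u_v$. It also contains $0$ and
the vectors $\nu_\Delta$ with $\Delta\ni v$, which span $\R^d$. So if there
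is such a vertex, the lattice points of $RQ$ have a full-dimensional convex
hull. Following Blichfeldt, triangulate this hull using all of those
points. Each simplex has $d+1$ vertices and volume at least $1/d!$, so
there are at most $(d+1)!\,\vol(RQ)=O(R^d/V)$ points. As the $u_v$ are
distinct, $P$ has $O(V/R+R^d/V)$ vertices. Take $R=V^{2/(d+1)}$.
\end{proof}

\section{Sectors and Surjectivity for Tropical Morphisms}

We turn to Problem 2. Let $f=(f_1,\ldots,f_m)$ be any nonzero real
polynomials in $s_1,\ldots,s_d$, with tropicalization $g=(g_1,\ldots,g_m)$.
The Newton polytope of $f$ is the Minkowski sum of the $NP(f_j)$. Let
$I_f\subset\R[p_1,\ldots,p_m]$ be the ideal of relations among the $f_j$.
For $w\in\R^m$, the initial form ${\rm in}_w(\phi)$ consists of the terms
$c_ap^a$ of $\phi$ whose weight $w\cdot a$ is least. The initial forms of
all $\phi\in I_f$ generate the ideal ${\rm in}_w(I_f)$.

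A nonzero polynomial is \emph{positive} if it has no negative coefficient,
and $f$ is positive if every $f_j$ is. The \emph{tropical variety}
$\T(I_f)$ consists of the $w$ for which ${\rm in}_w(I_f)$ contains no
monomial. Its \emph{positive part} $\T^+(I_f)$ consists of the $w$ for
which ${\rm in}_w(I_f)$ contains no positive polynomial.

The last clause of \cite[Theorem 2]{PS} asserts that $\image(g)=\T^+(I_f)$
whenever $f$ is positive and
\begin{equation} \label{printed}
 f(\R_{>0}^d)\;=\;\image(f)\cap\R_{>0}^m .
\end{equation}
Example \ref{counter} below shows that this is false. The proof in
\cite{PS} cites Speyer and Williams \cite[Proposition 2.5]{SW}, whose
hypothesis is different. They work over the field $K$ of complex Puiseux
series in $t$, with the set $K_+$ of series whose leading coefficient is
positive. Their hypothesis implies
\begin{equation} \label{puiseux}
 f(K_+^d)\;=\;f(K^d)\cap K_+^m .
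\end{equation}
We shall use a condition on complex numbers instead. Let
$\Sigma_\epsilon=\{z:|{\rm Im}\,z|<\epsilon\,{\rm Re}\,z\}$ be a sector
around the positive axis. The condition is that for each $\delta>0$ there
is an $\epsilon>0$ with
\begin{equation} \label{sector}
 f(\Sigma_\delta^d)\;\supseteq\;f(\C^d)\cap\Sigma_\epsilon^m .
\end{equation}
Nothing is lost, because (\ref{puiseux}) implies (\ref{sector}). Indeed,
for fixed $\delta$ the existence of $\epsilon$ is a first-order statement
about $\R$. By Tarski's principle it may be checked in any real closed
extension. Over the real Puiseux series, where $K$ replaces $\C$, the choice
$\epsilon=t$ works, since $\Sigma_t\subseteq K_+\subseteq\Sigma_\delta$.

\begin{thm} \label{morphism}
The map $g$ is linear on every normal cone of the Newton polytope of $f$,
and $\image(g)$ is a fan inside $\T(I_f)$. For positive $f$ it lies inside
$\T^+(I_f)$, though not always as a subcomplex. For positive $f$ satisfying
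{\rm (\ref{sector})} it equals $\T^+(I_f)$.
\end{thm}

The route to the equality in \cite[\S 2]{SW} uses a theorem of Einsiedler
and Tuncel \cite{ET}, which rests on one of Handelman \cite{Ha}, together
with the Gr\"obner complex and the tropical lifting theorem. We use none of
these. Step 1 below is Bernstein's expansion of a polynomial that is
positive on a cube, a relative of P\'olya's theorem (compare \cite{BSTW}).
Step 3 is the averaging device from Bohr and Jessen's proof of Kronecker's
approximation theorem.

From algebraic geometry we need only \emph{curve selection}. Let $q$ be a
regular map from a Zariski open set $U\subseteq\C^d$ to an affine space,
and let $x$ be in the Zariski closure of $q(U)$. Then
$x=\lim_{t\to0}q(s(t))$ for some $s(t)$ that is meromorphic at $0$ and lies
in $U$ for small $t\neq0$. (Close up the graph of $q$ over ${\bf P}^d$,
take an irreducible curve that meets the graph and passes through a point
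above $x$, and parametrize a branch there.)

\begin{proof}[Proof of Theorem \ref{morphism}]
The $g_j$ are concave and positively homogeneous. Their sum is linear on
each normal cone of the Newton polytope of $f$, so each $g_j$ is linear
there. Thus $\image(g)$ is a finite union of closed polyhedral cones, and
it is a fan after subdivision.

Suppose that points $p(t)\in f(\C^d)$ satisfy
\begin{equation} \label{path}
 p_j(t)\;=\;t^{w_j}\bigl(y_j+o(1)\bigr)\qquad\hbox{as } t\downarrow0 .
\end{equation}
For $\phi\in I_f$, the lowest order terms of $\phi(p(t))=0$ give
${\rm in}_w(\phi)(y)=0$. So $w\in\T(I_f)$ if all $y_j\neq0$, and
$w\in\T^+(I_f)$ if all $y_j>0$. Given $u\in\R^d$, apply this to
$p(t)=f(z_1t^{u_1},\ldots,z_dt^{u_d})$ with generic $z\in\R^d_{>0}$. Here
$w=g(u)$ and $y_j={\rm in}_u(f_j)(z)$, and both inclusions follow. The
claim about subcomplexes is settled in Example \ref{counter}.

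Now let $f$ be positive and satisfy (\ref{sector}). Choose $\delta$ so that
every monomial of $f$ maps $\Sigma_\delta^d$ into $\Sigma_1$. For
$s\in\Sigma_\delta^d$ we then have
$f_j(|s|)/\sqrt2\leq|f_j(s)|\leq f_j(|s|)$, and so
$-\log|f(s)|=g(-\log|s|)+O(1)$, coordinatewise. With $\epsilon$ as in
(\ref{sector}), we conclude:
\begin{equation} \label{near}
 {\rm dist}\bigl(-\log|p|,\,\image(g)\bigr)\ \hbox{ is bounded for }\
 p\in f(\C^d)\cap\Sigma_\epsilon^m .
\end{equation}
Let $w\in\T^+(I_f)$. Since $g(0)=0$, we may assume $w\neq0$. Fix an integer
$N\geq1$ and put
\begin{gather*}
 A=\Z^m\cap[-N,N]^m, \qquad B=\{a\in A: w\cdot a\geq0\}, \\
 D=\bigl\{x\in[0,1]^B : x_a=0 \hbox{ whenever } w\cdot a>0\bigr\}.
\end{gather*}
Define $q:U\to\C^B$ by $q_a=f^a/(1+f^a)$, where $f^a=\prod f_j^{a_j}$ and
$U$ is the set on which no $f_j$ and no $1+f^a$ vanishes. Note that $U$
contains $\R^d_{>0}$.

\smallskip
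\emph{Step 1: the Zariski closure of $q(U)$ meets $D$.} The closure is
defined by real equations. If it misses $D$, the sum of their squares is a
polynomial $F$ that vanishes on $q(U)$ and is strictly positive on $D$.
For fixed $e$ and $M\to\infty$, the binomial theorem gives
$$ (1+y)^M\Bigl(\frac{y}{1+y}\Bigr)^{e}
 \;=\;\sum_{r=0}^M\frac{r(r-1)\cdots(r-e+1)}{M(M-1)\cdots(M-e+1)}
 \binom Mr y^r , $$
and the fraction is $(r/M)^e+O(1/M)$ uniformly in $r$. Using this in each
variable of $F$, we expand the Laurent polynomial
\begin{align*}
 \Phi(p)\;&=\;\prod_{a\in B}(1+p^a)^M\cdot
   F\Bigl(\Bigl(\frac{p^a}{1+p^a}\Bigr)_{a\in B}\Bigr)\\
 &=\sum_{r\in\{0,\ldots,M\}^B}\bigl(F(r/M)+O(1/M)\bigr)
   \prod_{a\in B}\binom{M}{r_a}p^{\,r_aa}.
\end{align*}
The term indexed by $r$ has $w$-weight zero if $r/M\in D$, and positive
weight otherwise. As $D$ is compact, all terms of weight zero have positive
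coefficients once $M$ is large. But $\Phi(f)=0$. So a monomial multiple of
$\Phi$ lies in $I_f$ and has a positive initial form, contrary to
$w\in\T^+(I_f)$.

\smallskip
\emph{Step 2: an arc.} By curve selection, $q(s(t))\to x$ for some $x\in D$
and some meromorphic $s(t)$ in $U$. Write
$f_j(s(t))=c_jt^{\kappa_j}(1+O(t))$ with $c_j\neq0$ and $\kappa\in\Z^m$.
For $a\in B$, the function $f(s(t))^a\sim c^at^{\kappa\cdot a}$ tends to
$x_a/(1-x_a)\in[0,\infty]$. Since $A=B\cup-B$, every $a\in A$ satisfies
\begin{equation} \label{signs}
 w\cdot a>0\ \Rightarrow\ \kappa\cdot a>0
 \qquad\hbox{and}\qquad
 \kappa\cdot a=0\ \Rightarrow\ c^a>0 .
\end{equation}

\smallskip
\emph{Step 3: $\kappa\in\image(g)$ when $N$ is large.} Put
$\zeta_j=e^{i\kappa_j\theta}c_j/|c_j|$. By (\ref{signs}), the mean of
$\zeta^a$ over $\theta\in[0,2\pi]$ is $0$ or $1$ for each $a\in A$. The
product
$$ \prod_{j=1}^m\Bigl|\frac{1+\zeta_j}{2}\Bigr|^{2N}
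 \;=\;\prod_{j=1}^m\Bigl(\frac{\zeta_j^{-1}+2+\zeta_j}{4}\Bigr)^{N} $$
is a positive combination of these $\zeta^a$. Its mean is therefore at
least its constant term, which is
$\bigl(4^{-N}\binom{2N}{N}\bigr)^m\geq(2N+1)^{-m}$. No factor exceeds $1$,
so for some $\theta$ we have $|1+\zeta_j|/2\geq(2N+1)^{-m/(2N)}$ for all
$j$. This lower bound tends to $1$. For large $N$ it forces all $\zeta_j$
into $\Sigma_\epsilon$, and then $p=f(s(\rho e^{i\theta}))$ lies in
$\Sigma_\epsilon^m$ for all small $\rho>0$. We have
$-\log|p|=\kappa\log(1/\rho)+O(1)$. Letting $\rho\to0$ in (\ref{near})
shows that $\kappa$ lies in the closed cone $\image(g)$.

\smallskip
Finally let $N\to\infty$. By (\ref{signs}), $\kappa\neq0$, and any limit
point $w'$ of $\kappa/\|\kappa\|$ satisfies $w'\cdot a\geq0$ for all
$a\in\Z^m$ with $w\cdot a>0$. This forces $w'=w/\|w\|$. Hence
$w\in\image(g)$.
\end{proof}

\begin{ex} \label{counter} \rm
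The map $f=(s_1^2+s_2^2,\,s_1s_2)$ on $\R^2$ satisfies (\ref{printed}),
since $f(s)=f(|s|)$ when $s_1s_2>0$. Here $I_f=0$, so $\T^+(I_f)$ is the
single cone $\R^2$. The image of $g=(2\min(u_1,u_2),\,u_1+u_2)$ is the
half-plane $w_1\leq w_2$. It is neither all of $\T^+(I_f)$ nor a subcomplex.

It does not help to read $\image(f)$ in (\ref{printed}) as the whole complex
variety of $I_f$. Consider
$$ f(s)=(s^4,\;s+s^3), \qquad g(u)=\bigl(4u,\;\min(u,3u)\bigr). $$
This map is proper, so $f(\C)$ is the whole variety. If $s^4>0$ then $s$ is
real or purely imaginary, and $s+s^3>0$ then forces $s>0$. Thus
(\ref{printed}) holds in this reading too. However,
$f(i-t/2)=(1+O(t),\,t+O(t^2))$ is a path of the form (\ref{path}) with
$w=(0,1)$ and $y=(1,1)$. So $(0,1)$ lies in $\T^+(I_f)$ but not in
$\image(g)$. \qed
\end{ex}

The second map exploits the known difference between real and complex
positivity in tropical geometry; see \cite[\S 5.2]{Al} and
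\cite[Example 3.3]{RT}. For matrices of bounded rank the two notions agree
\cite[Corollary 2.14]{BLS}, so the application to the naive Bayes model in
\cite{PS} is unaffected.

\section{Summary: From Explanations to Integer Vectors}

An explanation is a vertex $v$ of a Newton polytope, and the integer vector
$u_v$ is a choice of logarithmic parameters that selects it. The total
length of these vectors is controlled by the coordinate projections of the
polytope, and those are controlled by the number of edges in the model.
Counting integer points in a box then gives the complexity bound of
Pachter and Sturmfels in full.

The positive tropical variety also records complex points of a model whose
coordinates are nearly positive. A positive parameterization that reaches
all of these from nearly positive parameters tropicalizes onto it.
Reaching the positive real points alone is not enough.

\end{document}
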